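# ROBUST SEMIDEFINITE PROGRAMS WITH TOEPLITZ AND HANKEL DATA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider linear matrix inequalities whose data depend affinely on parameters ranging in a box, with a positive definite nominal matrix. The standard semidefinite test for robust feasibility underestimates the largest admissible box, by a factor that can grow like the square root of the rank of the perturbation matrices. We show that this factor is less than $13\sqrt{r\ln(en)}$ when the nominal and perturbation matrices are all block Toeplitz, or all block Hankel, with $n$ block rows and blocks of order $r$. The bound does not depend on the number of parameters or on conditioning, and it extends to other displacement structures. It is attained, up to an absolute constant, for every $r$ and every even $n\ge 8$. We apply these results to the bound of El Ghaoui, Oustry, and Lebret on the worst-case norm of an $n\times n$ matrix. When all the data are Hankel, the largest possible factor has order $\sqrt{\ln n}$. When the first $n$ antidiagonals are perturbed and the nominal matrix is arbitrary, it has order $(n\ln n)^{1/4}$.

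**Key words.** semidefinite programming, robustness, matrix cube, Toeplitz matrix, Hankel matrix, displacement structure

**AMS subject classifications.** 90C22, 90C17, 15B05, 93B35

**Notation.** The spectral, Frobenius, and trace norms are $\|X\|$, $\|X\|_F$, and $\|X\|_1$. For a real matrix $X$, we set $\widehat X=\begin{bmatrix}0&X\\X^T&0\end{bmatrix}$. The lower shift matrix is $Z$. A vector $u=(u_0,\dots,u_{n-1})$, with scalar or vector components, is identified with the polynomial $u(z)=\sum_a u_az^a$. We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$.

## 1. Introduction.

A robust semidefinite program (SDP) with box uncertainty has the form

$$\text{minimize } c^Tx\ \text{ subject to }\ F_0(x)+\sum_{j=1}^k\delta_jF_j(x)\succeq0\ \text{ for every }\delta,\ \|\delta\|_\infty\le\rho,\tag{1}$$

where the symmetric matrices $F_j(x)$ are affine in $x$. The constraint is NP-hard to check in general [1]. It is usually replaced by a sufficient linear matrix inequality (LMI), given by El Ghaoui, Oustry, and Lebret [4, Thm. 3.2] and, in an equivalent form, by Ben-Tal and Nemirovski [1]. The *loss* of this relaxation is the ratio of the true admissible level $\rho$ to the certified one.

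One application in [4, section 5.6] is a robust version of the minimal norm extension problem for Hankel operators [8]. The antidiagonals of a Hankel matrix are measured with error, and [4, Thm. 5.5] bounds its worst-case norm by an SDP. In this example the nominal matrix has the same structure as the perturbation. We ask whether such a shared structure makes the relaxation accurate.

The known estimates do not take this structure into account. The matrix cube theorem of [1] bounds the loss by a constant times the square root of the largest rank of $F_1,\dots,F_k$. Helton, Klep, McCullough, and Schweighofer [7] proved that the bound of [1] is optimal for general data, and a version for worst-case norms appears in [10]. By the results of [13], the loss is also at most $\sqrt k$. In the Hankel example both the rank and $k$ are of order $n$, so these results give only $O(\sqrt n)$. Interval Toeplitz and Hankel matrices were considered by Hertz [9], but we know of no better bound on the loss for them.

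Our main result replaces the rank by a displacement rank, in the spirit of [11], at the price of a logarithm. If $F_0,\dots,F_k$ have order $N$ and share a shift invariance of defect $r$, as defined in section 2.2, the loss is less than

$$\theta(N,r)=13\sqrt{r\ln(eN/r)}.\tag{2}$$

Toeplitz matrices have $r=1$, and so do Hankel matrices. We show that the order in (2) cannot be improved. We also show that the hypothesis on $F_0$ is needed: with an arbitrary nominal matrix, the largest loss in the example of [4] has order $(n\ln n)^{1/4}$.

The proof of (2) borrows three ideas. They are the Gaussian proof of the little Grothendieck inequality [15], the conformal barycenter of Douady and Earle [3], and the use of the logarithm of a posterior probability as a potential in noisy search [2]. Logarithmic estimates of a different kind are known for Hankel operators with matrix symbols [14]. There the logarithm involves the order of the blocks, and there is no nominal matrix.

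Section 2 defines the loss and the structures considered. The upper bound is proved in section 3 and its sharpness in section 4. Section 5 treats norm minimization and interpolation.

## 2. Problem definition.

**2.1. The loss of the relaxation.** We fix $x$ and drop it from the notation. A *pencil* is a tuple $\mathbf F=(F_0;F_1,\dots,F_k)$ of Hermitian $N\times N$ matrices, with $F_0\succ0$ and $F_1,\dots,F_k$ not all zero. Define

$$\begin{aligned}\nu(\mathbf F)&=\min\Big\{t\ \Big|\ tF_0+\textstyle\sum_j\delta_jF_j\succeq0\text{ whenever }\|\delta\|_\infty\le1\Big\},\\ \bar\nu(\mathbf F)&=\min\Big\{t\ \Big|\ \textstyle\sum_jX_j\preceq tF_0\text{ for some }X_j\succeq\pm F_j\Big\}.\end{aligned}$$

The constraint in (1) holds if and only if $\rho\nu\le1$. The relaxation of [1] is $\rho\bar\nu\le1$. The strict LMI of [4] is equivalent to $\rho\bar\nu<1$, as we recall in Appendix B. The loss is

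$$\kappa(\mathbf F)=\bar\nu(\mathbf F)/\nu(\mathbf F)\ge1.$$

It is unchanged by a simultaneous congruence of the $F_j$, and by replacing every $F_j$ with $\mathbf{diag}(F_j,F_j)$.

Put $T_j=F_0^{-1/2}F_jF_0^{-1/2}$. For a complex matrix $V$ with $N$ rows, let

$$\Gamma(V)=\sum_{j=1}^k\|V^*T_jV\|_1 .$$

The following dual description comes from [1].

LEMMA 2.1. *We have*

$$\nu=\max_{\|\delta\|_\infty\le1}\Big\|\sum_j\delta_jT_j\Big\|,\qquad\bar\nu=\max_{\|V\|_F=1}\Gamma(V),\tag{3}$$

*where $V$ may be taken square. In particular, $\kappa$ is continuous in $\mathbf F$ for fixed $N$ and $k$.*

*Proof.* The first formula follows from the symmetry of the box. By the minimax theorem,

$$\bar\nu=\max_{Y\succeq0,\ \mathbf{Tr}\,Y=1}\ \sum_j\inf\{\mathbf{Tr}\,YX\mid X\succeq\pm T_j\}.$$

For $Y=VV^*$, the $j$th infimum is at least $\|V^*T_jV\|_1=\|Y^{1/2}T_jY^{1/2}\|_1$, with equality if $Y\succ0$. Since the infimum is nondecreasing in $Y$, equality for singular $Y$ follows by considering $Y+\epsilon I$. ∎

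**2.2. Shift-invariant pencils.** Let $1\le r\le N$. We call $\mathbf F$ *shift-invariant with defect $r$* if there are a subspace $\mathcal N\subseteq\mathbf C^N$ of codimension at most $r$ and a linear map $J:\mathcal N\to\mathbf C^N$, with no eigenvector, such that

$$(Ju)^*F_j(Jv)=u^*F_jv\qquad\text{for all }u,v\in\mathcal N,\ j=0,\dots,k.\tag{4}$$

This property is preserved by congruence.

A block Toeplitz pencil with $n$ block rows and blocks of order $r$ has defect $r$. Take for $\mathcal N$ the polynomials of degree at most $n-2$, and for $J$ the multiplication by $z$.

Suppose instead that a map $A:\mathcal N_0\to\mathbf C^N$ has no eigenvector, and that $(Au)^*F_jv=u^*F_j(Av)$ on $\mathcal N_0$ for all $j$. Then its Cayley transform, $J(A+iI)u=(A-iI)u$, has no eigenvector and satisfies (4) on $\mathcal N=(A+iI)\mathcal N_0$. Taking for $A$ the multiplication by $z$ shows that block Hankel pencils have defect $r$. Taking $A=Z+Z^T$, on the vectors whose first and last entries vanish, shows that Toeplitz-plus-Hankel pencils have defect 2.

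## 3. An upper bound on the loss.

Throughout this section we normalize $F_0=I$ and $\nu=1$.

**3.1. Three lemmas.** The first lemma needs no structure.

LEMMA 3.1. *If $Y$ has rank at most $s$, then $\sum_j\|V^*T_jY\|_1\le\sqrt{\pi s}\,\|V\|_F\|Y\|_F$.*

*Proof.* By (3), $\sum_j|\mathrm{Re}\,u^*T_jy|\le\|u\|\,\|y\|$ for all vectors $u,y$. Take $u=V\xi$, where $\xi$ is a standard complex Gaussian vector. Since $\mathbf E|\mathrm{Re}\,\xi^*w|=\|w\|/\sqrt\pi$, we get

$$\sum_j\|V^*T_jy\|\le\sqrt\pi\,\|V\|_F\|y\|.$$

Sum this over a singular value decomposition of $Y$, and use $\|Y\|_1\le\sqrt s\,\|Y\|_F$. ∎

Now assume (4). Since $F_0=I$, the map $J$ is an isometry and extends to a unitary matrix $U$. An eigenspace of $U$ meets $\mathcal N$ only at 0, so its dimension is at most $r$. After a unitary change of basis,

$$U=\mathbf{diag}(\lambda_1,\dots,\lambda_N),\quad\text{and no value occurs more than }r\text{ times}.\tag{5}$$

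For $|a|<1$, let $f_a(\lambda)=(\lambda-a)/(1-\bar a\lambda)$. This function maps the unit circle onto itself. Let $\zeta$ be uniformly distributed on that circle, and define

$$\mathcal N_a=(I-\bar aU)\mathcal N,\qquad K_\zeta=\big(I+\zeta f_a(U)\big)/\sqrt2 .$$

LEMMA 3.2. *If the columns of $V$ lie in $\mathcal N_a$, then $\Gamma(V)\le\mathbf E\,\Gamma(K_\zeta V)$.*

*Proof.* For $u,v\in\mathcal N$, expanding both sides and using (4) gives

$$(Uu-au)^*T_j(Uv-av)=(u-\bar aUu)^*T_j(v-\bar aUv).$$

Hence $(f_a(U)V)^*T_j(f_a(U)V)=V^*T_jV$. As $\mathbf E\zeta=0$, it follows that $V^*T_jV=\mathbf E\,(K_\zeta V)^*T_j(K_\zeta V)$. The trace norm is convex. ∎

The next lemma is the existence of the conformal barycenter [3].

LEMMA 3.3. *Let $\sigma$ be a finitely supported probability measure on the unit circle, with every atom of mass less than $1/2$. Then $\int f_a\,d\sigma=0$ for some $a$, $|a|<1$.*

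*Proof.* Consider

$$h(a)=\int\ln\frac{|\lambda-a|^2}{1-|a|^2}\,d\sigma(\lambda).$$

When $a$ tends to a point $\lambda_0$ of the circle,

$$h(a)\ge\big(1-2\sigma(\{\lambda_0\})\big)\ln\frac1{1-|a|}-O(1)\to\infty .$$

So $h$ has a minimum in the open disk. There, $0=\partial h/\partial\bar a=-(1-|a|^2)^{-1}\int f_a\,d\sigma$. ∎

**3.2. The main result.**

THEOREM 3.1. *If a pencil $\mathbf F$ of order $N$ is shift-invariant with defect $r$, then*

$$\kappa(\mathbf F)<13\sqrt{r\ln(eN/r)}.$$

The idea is to read the passage from $V$ to $K_\zeta V$ as a noisy observation of the row index. With $a$ chosen by Lemma 3.3, each observation brings a fixed amount of information, however the $\lambda_i$ cluster. Before each observation we must remove from $V$ a part of rank $O(r)$, whose contribution is bounded by Lemma 3.1.

*Proof.* Set

$$M=\ln(eN/r),\qquad c_0=1-\ln2,\qquad\beta=\sqrt{3\pi r},\qquad\gamma_0=\beta\Big(\frac1{\sqrt{c_0M}}+\frac1M\Big).$$

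Let $p\in\mathbf R^N$, and let $V\in\mathbf C^{N\times N}$ have rows $V_i$. Call $(p,V)$ *admissible* if $0\le p_i\le1/r$ for all $i$, $\sum_ip_i\le1$, and $V_i=0$ whenever $p_i=0$. For such a pair define

$$\Phi(p,V)=\sum_{p_i>0}\Big(M+\ln\frac1{rp_i}\Big)\|V_i\|^2\ \ge\ M\|V\|_F^2.\tag{6}$$

Let $\gamma$ be the least constant such that $\Gamma(V)\le\gamma\,\Phi(p,V)$ for all admissible pairs. It is finite by (3) and (6). We will show that $\gamma\le\gamma_0$. Fix an admissible pair $(p,V)$.

*Step 1: choice of $a$.* Call $i$ *heavy* if $p_i\ge1/(2r)$, and *light* otherwise. There are at most $2r$ heavy indices. Place mass $p_i$ at $\lambda_i$ for each light $i$. Complete this to a probability measure $\sigma$ by dividing the missing mass equally among three new points of the circle. By (5), every atom has mass less than $1/2$. Choose $a$ by Lemma 3.3, and put

$$\ell_i(\zeta)=|(K_\zeta)_{ii}|^2=1+\mathrm{Re}\,\zeta f_a(\lambda_i).$$

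Define $p^\zeta_i=p_i\ell_i(\zeta)$ for light $i$, and $p_i^\zeta=0$ for heavy $i$. For every $\zeta$ we have $0\le p^\zeta_i\le1/r$ and

$$\sum_ip_i^\zeta\le\int(1+\mathrm{Re}\,\zeta f_a)\,d\sigma=1 .$$

The Fourier series of $\ln(1+\cos t)$ begins with $-\ln2+2\cos t$. Therefore, for every $i$,

$$\mathbf E\,\ell_i=1,\qquad\mathbf E\,\ell_i\ln\ell_i=c_0.\tag{7}$$

*Step 2: removal of a low-rank part.* Let $\mathcal H$ be the space of vectors supported on $\{i\mid p_i>0\}$, with the weighted inner product defined by the weights in (6). Let $\mathcal H'$ consist of the vectors of $\mathcal H\cap\mathcal N_a$ that vanish at the heavy indices. Its codimension in $\mathcal H$ is at most $3r$.

Projecting the columns of $V$ orthogonally onto $\mathcal H'$, in the weighted inner product, gives $V=V'+Y$ with $\mathbf{Rank}\,Y\le3r$. Write $\alpha=\|V'\|_F$ and $\eta=\|Y\|_F$. By orthogonality and (6),

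$$\Phi(p,V')\le\Phi(p,V)-M\eta^2.\tag{8}$$

By Lemma 3.1 and the arithmetic-geometric mean inequality,

$$\Gamma(V)\le\Gamma(V')+\beta(2\alpha\eta+\eta^2)\le\Gamma(V')+\gamma_0(c_0\alpha^2+M\eta^2).\tag{9}$$

*Step 3: the observation.* The $i$th row of $K_\zeta V'$ has squared norm $\ell_i(\zeta)\|V_i'\|^2$, and $V'_i=0$ for heavy $i$. Thus $(p^\zeta,K_\zeta V')$ is admissible, and (7) gives

$$\mathbf E\,\Phi(p^\zeta,K_\zeta V')=\Phi(p,V')-c_0\alpha^2 .$$

By Lemma 3.2, $\Gamma(V')\le\gamma\,(\Phi(p,V')-c_0\alpha^2)$. Together with (8) and (9), this yields

$$\Gamma(V)\le\gamma\,\Phi(p,V)-(\gamma-\gamma_0)(c_0\alpha^2+M\eta^2).\tag{10}$$

*Step 4: conclusion.* Since $M\ge1>c_0$,

$$c_0\alpha^2+M\eta^2\ge\frac{c_0}2\|V\|_F^2\ge\frac{c_0}{2\bar\nu}\,\Gamma(V).$$

If $\gamma>\gamma_0$, then (10) gives $(1+\epsilon)\Gamma(V)\le\gamma\,\Phi(p,V)$, with $\epsilon=c_0(\gamma-\gamma_0)/(2\bar\nu)$ independent of the pair. This contradicts the definition of $\gamma$. Hence $\gamma\le\gamma_0$.

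Now take $p_i=1/N$ for all $i$. Every $V$ is then admissible, and $\Phi(p,V)=(2M-1)\|V\|_F^2$. With $t=M^{-1/2}$, Lemma 2.1 gives

$$\bar\nu\le\gamma_0(2M-1)=\sqrt{3\pi rM}\,(2-t^2)(c_0^{-1/2}+t).$$

Finally, $c_0^{-1/2}<1.81$, so the product of the last two factors is at most $3.62+2t-1.81t^2<4.18$. Also $4.18\sqrt{3\pi}<13$. ∎

COROLLARY 3.1. *Let $x$ be such that $F_0(x)\succ0$ and the matrices $F_0(x),\dots,F_k(x)$ are shift-invariant with defect $r$. If $x$ is feasible for* (1) *at level $\theta(N,r)\rho$, then it is feasible for the relaxation at level $\rho$.*

*Remark.* Every pencil has defect $r=N$, with $\mathcal N=\{0\}$. In that case (2) has the order $\sqrt N$ known from [1, 7]. We have not optimized the constant 13, so the gain over [1] concerns large $N/r$.

## 4. Sharpness of the bound.

We first construct a pencil with a large loss. We then show that it is a limit of pencils congruent to Hankel ones, and pass from Hankel to Toeplitz data.

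**4.1. A pencil on a tree.** Fix $m\ge0$ and $r\ge1$. Consider the words $w$ of length $|w|\le m$ over the alphabet $\{1,\dots,16\}$. Their number $d$ is less than $2\cdot16^m$. The words $\omega$ of length $m$ are called leaves. For each leaf, define $\psi_\omega\in\mathbf R^d$ by

$$\psi_\omega(w)=2^{|w|}\ \text{ if $w$ is a prefix of }\omega,\qquad\psi_\omega(w)=0\ \text{ otherwise}.$$

Let $D=dr$ and $\Lambda_\omega=\psi_\omega\psi_\omega^T\otimes I_r$. For $X\in\mathbf R^{D\times D}$, let $B(X)$ be the $16^mD\times D$ matrix obtained by stacking the blocks $4^{-m}X\Lambda_\omega$.

The next estimate is a discrete form of the Sobolev embedding $H^{1/4}\subset L^4$.

LEMMA 4.1. *We have $\|B(X)\|\le3\|X\|_F$.*

*Proof.* Split $X$ into blocks $X_w\in\mathbf R^{D\times r}$, and $v\in\mathbf R^D$ into blocks $v_w\in\mathbf R^r$. Let $\omega|t$ be the prefix of length $t$ of $\omega$, and put

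$$P_s(\omega)=2^sX_{\omega|s},\quad q_t(\omega)=2^tv_{\omega|t},\quad a_s^2=\sum_{|w|=s}\|X_w\|_F^2,\quad b_t^2=\sum_{|w|=t}\|v_w\|^2 .$$

For the uniform probability on the leaves, $\|B(X)v\|=\|\sum_{s,t}P_sq_t\|_{L^2}$. The function $\|P_s(\omega)\|_F$ is bounded by $2^sa_s$, and its $L^2$ norm is $2^{-s}a_s$. The same holds for $q_t$ with $b_t$. Hence $\|P_sq_t\|_{L^2}\le2^{-|s-t|}a_sb_t$. The matrix $[2^{-|s-t|}]$ has norm at most 3. ∎

Take a Hadamard matrix of order $D'$, with $D\le D'<2D$. Let $O_1,\dots,O_k$, $k=DD'$, be the products $\Pi\,\mathbf{diag}(h)$, where $\Pi$ runs over the $D$ cyclic shifts and $h$ over the Hadamard rows truncated to length $D$. These matrices are orthogonal, and

$$\sum_j(\mathbf{Tr}\,O_j^TX)^2=\frac kD\|X\|_F^2\quad\text{for every }X.\tag{11}$$

LEMMA 4.2. *The pencil $\mathbf B=(I;\widehat{B(O_1)},\dots,\widehat{B(O_k)})$ has order at most $4\cdot256^mr$, has $k\le8\cdot256^mr^2$ parameters, and satisfies $\kappa(\mathbf B)\ge\frac13\sqrt{r(m+1)}$.*

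*Proof.* The counts follow from $d<2\cdot16^m$. By (11) and the Cauchy–Schwarz inequality, $\|\sum_j\delta_jO_j\|_F\le k/\sqrt D$ on the unit box. Lemma 4.1 gives $\nu\le3k/\sqrt D$.

Let $V_1$ be the stack of $16^m$ copies of $4^{-m}D^{-1/2}I_D$, and let

$$V_2=\big(r(m+1)\big)^{-1/2}\,\mathbf{diag}(4^{-|w|})\otimes I_r .$$

Both have unit Frobenius norm, and $\mathbf{Tr}\,\Lambda_\omega V_2=\sqrt{r(m+1)}$ for every leaf. If $\bar\Lambda$ is the average of the $\Lambda_\omega$, then

$$\|V_1^TB(O_j)V_2\|_1=D^{-1/2}\|O_j\bar\Lambda V_2\|_1\ge D^{-1/2}\,\mathbf{Tr}\,\bar\Lambda V_2=\sqrt{r(m+1)/D}.$$

Using $V=\mathbf{diag}(V_1,V_2)/\sqrt2$ in (3), we obtain $\bar\nu\ge k\sqrt{r(m+1)/D}$. ∎

**4.2. Hankel and Toeplitz realizations.**

THEOREM 4.1. *For every $r\ge1$ and every even $n\ge8$, there exist a real block Hankel pencil and a real block Toeplitz pencil, each with $n$ block rows, blocks of order $r$, and at most $nr^2$ parameters, for which*

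$$\kappa\ge\tfrac19\sqrt{r\ln(en)}.$$

*Proof.* Let $m$ be the largest integer with $8\cdot256^m\le n$. Then $\ln(en)<9(m+1)$, so $\kappa(\mathbf B)$ is strictly larger than the required bound. Let $n'$ be $n$ or $n/2$. Enlarge $\mathbf B$ to order $n'r$, padding the nominal matrix with an identity and the others with zeros. This does not change $\kappa$.

*Step 1: Loewner matrices.* To each coordinate $i$ we attach a real node $x_i$ and row vectors $g_i,b_{1i},\dots,b_{ki}$ of length $r$. Let $\epsilon>0$ be small.

- For the row $(\omega,a)$ of $B(\cdot)$, the node is $x_\omega=\sum_s\omega_s\epsilon^{2s}$. Here $g_i=0$, and $b_{ji}$ is row $a$ of $4^{-m}O_j(\psi_\omega\otimes I_r)$.
- For the column $(w,c)$ of $B(\cdot)$, with $|w|=t$, the node is $y_w=\sum_sw_s\epsilon^{2s}-\epsilon^{2t+1}$. Here $b_{ji}=0$, and $g_i$ is $2^t\epsilon^{2t+1}$ times the $c$th unit vector.
- For a padding coordinate, the node is arbitrary and $g_i=b_{ji}=0$.

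If $w$ is a prefix of $\omega$, then $x_\omega-y_w=\epsilon^{2t+1}(1+O(\epsilon))$. Otherwise $|x_\omega-y_w|\ge\epsilon^{2t}/2$. Hence

$$\frac{2^t\epsilon^{2t+1}}{x_\omega-y_w}\to\psi_\omega(w)\quad\text{as }\epsilon\to0 .$$

Move the nodes so that they become distinct, by amounts small enough to preserve these limits. Define symmetric matrices $S_j$ with zero diagonal by

$$(S_j)_{il}=\frac{b_{ji}g_l^T-g_ib_{jl}^T}{x_i-x_l},\qquad i\ne l.\tag{12}$$

Then $(I;S_1,\dots,S_k)\to\mathbf B$. We fix $\epsilon$ so that the loss still exceeds the required bound.

*Step 2: Hankel matrices.* We use the classical link between Loewner and Hankel matrices [5]. Let $A=\mathbf{diag}(x_i)$, and let $g$ and $b_j$ be the matrices with rows $g_i$ and $b_{ji}$. With $S_0=I$ and $b_0=0$,

$$AS_j-S_jA=b_jg^T-gb_j^T,\qquad j=0,\dots,k.\tag{13}$$

The determinant of $C=[g\ \ Ag\ \cdots\ A^{n'-1}g]$ is a nonzero polynomial in $g$. Indeed, if the columns of $g$ are the indicators of $r$ disjoint groups of $n'$ coordinates, it is a product of Vandermonde determinants, up to sign. So we may perturb $g$ in (12), keeping the nodes fixed, and assume that $C$ is invertible.

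Choose $P$ with $g^TA^aP=0$ for $0\le a\le n'-2$ and $g^TA^{n'-1}P=I_r$. Let $Q=[P\ \ AP\ \cdots\ A^{n'-1}P]$. This matrix is invertible, since $C^TQ$ is block antitriangular with identity blocks on the antidiagonal. By (13),

$$(A^{a+1}P)^TS_j(A^bP)=(A^aP)^TS_j(A^{b+1}P),\qquad0\le a,b\le n'-2 .$$

Thus all the matrices $H_j=Q^TS_jQ$, $j=0,\dots,k$, are block Hankel. Taking $n'=n$ proves the first claim.

*Step 3: Toeplitz matrices.* Take $n'=n/2$, and fix distinct points $t_1,\dots,t_{2n'-1}$ in $(-1,1)$. The blocks of $H_j$ are symmetric. Solving a Vandermonde system, we find symmetric matrices $M_{ji}$ with

$$v^TH_jv=\sum_iv(t_i)^TM_{ji}\,v(t_i).$$

For $0<\eta<1$, let $\cos\vartheta_i=\eta t_i$. Let $F_j$ be the real symmetric block Toeplitz matrix, with $n$ block rows, whose $(a,b)$ block is $\sum_i\cos((a-b)\vartheta_i)M_{ji}$.

Every real vector polynomial $u$ of degree less than $n=2n'$ can be written as

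$$e^{-\mathrm i(n-1)\vartheta/2}u(e^{\mathrm i\vartheta})=\cos(\vartheta/2)\,v_+(\eta^{-1}\cos\vartheta)+\mathrm i\sin(\vartheta/2)\,v_-(\eta^{-1}\cos\vartheta).$$

The map $u\mapsto(v_+,v_-)$ is a linear bijection onto the pairs of real vector polynomials of degree less than $n'$. In these coordinates,

$$u^TF_ju=\frac12\sum_\pm\sum_i(1\pm\eta t_i)\,v_\pm(t_i)^TM_{ji}\,v_\pm(t_i).$$

As $\eta\to0$, the matrices of these forms tend to $\frac12\mathbf{diag}(H_j,H_j)$. The second claim follows from the continuity of $\kappa$. ∎

**4.3. Interval Toeplitz matrices.** The logarithm is still needed when each parameter acts on a single pair of diagonals. We use the following way of restricting a real pencil to a subspace.

LEMMA 4.3. *Let $G$ be symmetric, let $C\succeq0$, and let the columns of $P$ form a basis of the nullspace of $C$. Assume that $\mathbf F'=(P^TGP;(P^TF_jP)_j)$ is a pencil. Then $G+\tau C\succ0$ for large $\tau$, and $\kappa(G+\tau C;(F_j)_j)\to\kappa(\mathbf F')$ as $\tau\to\infty$.*

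*Proof.* Schur complements show that $G+\tau C\succ0$ for large $\tau$, and that its inverse tends to $QQ^T$, where $Q=P(P^TGP)^{-1/2}$. Write $(QQ^T)^{1/2}=OQ^T$ with $O^TO=I$. The normalized perturbation matrices tend to $O(Q^TF_jQ)O^T$, and (3) gives the result. ∎

THEOREM 4.2. *For every $n\ge2$ there exist a real Toeplitz matrix $F_0\succ0$ of order $n$ and a set $\Omega\subseteq\{1,\dots,n-1\}$ such that*

$$\kappa\big(F_0;(Z^j+(Z^T)^j)_{j\in\Omega}\big)\gtrsim\sqrt{\ln n}.$$

*Proof.* Since $\kappa\ge1$, we may assume that $n$ is large. Let $n_0$ be the largest even integer with $13n_0^2\le n$. Theorem 4.1 gives a real Toeplitz pencil of order $n_0$, with $k\le n_0$ and $\kappa\gtrsim\sqrt{\ln n}$. Write its quadratic forms as $\int\varphi_l|u|^2$, $l=0,\dots,k$. Here $\int$ is the mean over the unit circle, and the $\varphi_l$ are cosine polynomials of degree less than $n_0$.

Let $j_l=2ln_0$, $d=(2k+1)n_0$, and $q=n-n_0$, so that $q\ge4d$. For small $\epsilon>0$, the Fejér–Riesz theorem gives a real polynomial $h$ of degree at most $d$, with no zero in the closed unit disk, such that on the circle

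$$|h|^2=1+\epsilon\sum_{l=1}^k(z^{j_l}+z^{-j_l})\varphi_l .$$

Set $p(z)=h(z)+z^qh(1/z)$. The function $z^qh(1/z)/h(z)$ is a Blaschke product of degree $q$, so it equals $-1$ at $q$ distinct points of the circle. These are all the zeros of $p$. Moreover,

$$|p|^2=2|h|^2+2\,\mathrm{Re}\big(z^qh(1/z)^2\big),$$

and the last term has only frequencies of modulus at least $2d$. Comparing frequencies, we find for real $u$ of degree less than $n_0$ that

$$(pu)^T\big(Z^{j_l}+(Z^T)^{j_l}\big)(pu)=2\int z^{-j_l}|p|^2|u|^2=4\epsilon\int\varphi_l|u|^2,\qquad l=1,\dots,k .$$

Real symmetric Toeplitz forms of order $n$ correspond to linear functionals on the cosine polynomials of degree less than $n$. Multiplication by $|p|^2$ is injective. By extending a functional, we therefore obtain such a Toeplitz matrix $G$ with $(pu)^TG(pu)=\int\varphi_0|u|^2$.

Finally, $v^TCv=\sum_{p(z)=0}|v(z)|^2$ defines a real Toeplitz matrix $C\succeq0$, whose nullspace consists of the vectors $pu$. Apply Lemma 4.3, with $F_0=G+\tau C$ and $\Omega=\{j_1,\dots,j_k\}$. The common factor $4\epsilon$ does not affect $\kappa$. ∎

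## 5. Examples.

**5.1. Norm minimization with Hankel data.** For real $n\times n$ matrices $H_0,\dots,H_k$, let

$$\phi(\rho)=\max_{\|\delta\|_\infty\le\rho}\Big\|H_0+\sum_j\delta_jH_j\Big\|.$$

For $\lambda>\|H_0\|$, consider the pencil $\mathbf F_\lambda=(\lambda I+\widehat H_0;\widehat H_1,\dots,\widehat H_k)$. The SDP bound of [4] is

$$\bar\phi(\rho)=\inf\{\lambda>\|H_0\|\mid\rho\,\bar\nu(\mathbf F_\lambda)<1\}.$$

We have $\phi(\rho)<\lambda$ exactly when $\rho\,\nu(\mathbf F_\lambda)<1$, and $\bar\nu(\mathbf F_\lambda)$ is nonincreasing in $\lambda$. Hence

$$\phi(\rho)\le\bar\phi(\rho)\le\phi(\theta\rho)\quad\text{for every }\rho>0\tag{14}$$

holds if and only if $\kappa(\mathbf F_\lambda)\le\theta$ for every $\lambda>\|H_0\|$. If the data depend on a decision variable, a uniform estimate (14) passes to the optimal values.

Let $E_i$, $1\le i\le n$, have ones in the positions $(a,b)$ with $a+b=i+1$, and zeros elsewhere. Then $E_n$ is orthogonal and $E_{n-m}=E_nZ^m$. The perturbation model of [4, Thm. 5.5] is $H_i=E_i$, $i=1,\dots,n$.

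THEOREM 5.1. *If $H_0,\dots,H_k$ are Hankel, then* (14) *holds with $\theta=19\sqrt{\ln(en)}$. For every $n\ge2$, there is an instance that requires $\theta\gtrsim\sqrt{\ln n}$, in which $H_0$ is a linear combination of $E_1,\dots,E_n$ and $H_1,\dots,H_k$ form a subset of these matrices.*

*Proof.* Reverse the order of the last $n$ coordinates of $\mathbf F_\lambda$ and interleave them with the first $n$. The pencil becomes block Toeplitz with blocks of order 2. Theorem 3.1 applies, and $13\sqrt2<19$.

For the converse, take $F_0$ and $\Omega$ from Theorem 4.2. Write $F_0=W+W^T$ with $W$ lower triangular Toeplitz. By Lemma 4.3, with $P=[I\ \ I]^T$, the loss of

$$\Big(\widehat W+\tau\begin{bmatrix}I&-I\\-I&I\end{bmatrix};\ (\widehat{Z^j})_{j\in\Omega}\Big)$$

tends to the loss in Theorem 4.2. A congruence by $\mathbf{diag}(E_n,I)$ turns this pencil into $\mathbf F_\tau$, with $H_0=E_n(W-\tau I)$ and perturbation matrices $E_{n-j}$, $j\in\Omega$. ∎

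**5.2. Norm minimization with an arbitrary nominal matrix.** We now keep the perturbation model of [4] and drop the structure of $H_0$.

THEOREM 5.2. *Let $H_i=E_i$, $i=1,\dots,n$. For every real $H_0$, estimate* (14) *holds with $\theta=7(n\ln(en))^{1/4}$. For every $n\ge2$, some real $H_0$ requires $\theta\gtrsim(n\ln n)^{1/4}$.*

*Proof.* The lower bound is proved in Appendix A. For the upper bound, index the normalized perturbation matrices of $\mathbf F_\lambda$ so that $T_m$ corresponds to $E_{n-m}$, and scale them so that $\nu=1$. For suitable matrices $B,C$ with $n$ rows,

$$T_m=B^TZ^mC+(B^TZ^mC)^T .$$

This formula gives $T_m=0$ for $m\ge n$. The block Hankel matrix $[T_{a+b}]_{a,b=0}^{n-1}$ therefore has rank at most $2n$. Its norm is at most $\max_{|z|=1}\|\sum_mz^mT_m\|\le2$. Computing its Frobenius norm, we get $\sum_m(m+1)\|T_m\|_F^2\le8n$. By the Cauchy–Schwarz inequality,

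$$\sigma:=\sum_m\|T_m\|_F\le\sqrt{8n\ln(en)} .$$

Let $\|V\|_F=1$. Write $V=V'+Y$, where $Y$ is a truncation of the singular value decomposition to rank at most $s$. Then $\|V'\|\le(s+1)^{-1/2}$, and

$$V^*T_mV=V'^*T_mV'+V^*T_mY+Y^*T_mV'.$$

The first term has trace norm at most $\|V'\|_F\|T_m\|_F\|V'\|$. Applying Lemma 3.1 to the other two gives

$$\Gamma(V)\le\frac\sigma{\sqrt{s+1}}+2\sqrt{\pi s}.$$

With $s=\lfloor\sigma/(2\sqrt\pi)\rfloor$, we obtain $\bar\nu\le2(2\sqrt\pi\,\sigma)^{1/2}<7(n\ln(en))^{1/4}$. ∎

**5.3. Interpolation and state covariances.** Let $(A,B)$ be a controllable pair with $N$ states and $r\le N$ inputs. Consider the Hermitian matrices $F$ such that

$$F-AFA^*=BW^*+WB^*\quad\text{for some }W.\tag{15}$$

For stable $A$, this equation describes the structure of the state covariances produced by stationary inputs [6]. It also covers the Pick matrices $[(W_a+W_b^*)/(1-z_a\bar z_b)]$ of positive real interpolation, with fixed distinct nodes $z_a$ in the unit disk and uncertain $r\times r$ values $W_a$.

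THEOREM 5.3. *If all the matrices of a pencil satisfy* (15) *with the same controllable pair, its loss is less than $13\sqrt{r\ln(eN/r)}$.*

*Proof.* Condition (4) holds with $\mathcal N$ the nullspace of $B^*$ and $J=A^*$. By controllability, $A^*$ has no eigenvector in $\mathcal N$. Apply Theorem 3.1. ∎

In particular, the bound is unaffected when interpolation nodes cluster or approach the unit circle.

## 6. Conclusions.

When the nominal and perturbation matrices share a shift invariance of defect $r$, the standard relaxation for box uncertainty loses at most a factor of order $\sqrt{r\ln(eN/r)}$. Block Toeplitz and block Hankel data attain this order. Structure in the perturbation alone helps much less, as Theorem 5.2 shows.

Some questions remain open. The lower bound in Theorem 5.1 leaves some antidiagonals unperturbed. When $H_0$ is Hankel and all of $E_1,\dots,E_n$ are perturbed with equal bounds, we have proved only the upper estimate, and we do not know whether the loss is bounded. We also do not know the best constant in (2). Finally, our argument uses a single shift, and the exact order of the loss for multilevel Toeplitz data remains to be found.

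## Appendix A. Proof of the lower bound in Theorem 5.2.

We may assume that $n$ is large. Let $p$ be the largest integer with $2p8^p\le n$, and set

$$K=8^p,\qquad s=\lceil p\sqrt K\rceil,\qquad n_0=n-4s .$$

Then $s^2\gtrsim n\ln n$, $s\le K/4$, and $n_0\ge pK$.

For each of the $p$ values $L=2^{2p+1},\dots,2^{3p}$, take $K/L$ copies of the shift matrix of order $L$. Let $A$ be their direct sum, padded with zeros to order $n_0$. Let $\Theta$ be diagonal, equal to $1/L$ on each block of order $L$ and to 0 on the padding. Put

$$M_m=\Theta A^m\quad(0\le m<n_0),\qquad M(\delta)=\sum_m\delta_mM_m .$$

Below, $\delta$ ranges over the unit box. Summing over the blocks, we have

$$\|M(\delta)\|\le1,\qquad\sum_m\|M_m\|_F\le p\sqrt K\le s.\tag{16}$$

If $L$ is one of the chosen orders and $L/2\le m<3L/4$, then

$$\|M_m\|\le1/L,\qquad\|M_m\|_F\ge\sqrt K/(2L).\tag{17}$$

Let $X,Y$ be independent $n_0\times s$ standard real Gaussian matrices, and let $G_m=X^TM_mY$. We first estimate the loss of the pencil $(I;(\widehat G_m)_m)$.

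*A lower bound on $\bar\nu$.* For a fixed symmetric matrix $\Sigma$,

$$\mathbf E\,\mathbf{Tr}(Y^T\Sigma Y)^2=s(\mathbf{Tr}\,\Sigma)^2+s(s+1)\mathbf{Tr}\,\Sigma^2 .$$

Write $a=\|M_m\|_F^2$ and $b=\mathbf{Tr}(M_m^TM_m)^2$. Apply the formula to $Y$ and then to $X$, and use $\mathbf E\|X^TM_m\|_F^4=s^2a^2+2sb$. This gives

$$\mathbf E\,\mathbf{Tr}(G_m^TG_m)^2=(2s^3+s^2)a^2+s^2\big(2+(s+1)^2\big)b\le3s^3a^2+6s^4b .$$

For the indices in (17), $b\le\|M_m\|^2a\le a^2/s$, so the last expression is at most $9s^3a^2$. Since $\mathbf E\|G_m\|_F^2=s^2a$, Hölder's inequality yields

$$\mathbf E\|G_m\|_1\ge\frac{(s^2a)^{3/2}}{(9s^3a^2)^{1/2}}=\frac13s^{3/2}\|M_m\|_F .$$

Taking $V=I/\sqrt{2s}$ in (3) and summing over these indices, we obtain

$$\mathbf E\,\bar\nu\ge\frac1s\sum_m\mathbf E\|G_m\|_1\ge\frac{\sqrt s}3\cdot\frac{p\sqrt K}8\gtrsim s^{3/2}.\tag{18}$$

*An upper bound on $\nu$.* Let $g,g'$ be independent standard Gaussian vectors. We use Chevet's inequality [16, Thm. 8.7.1] in the following form: for a bounded symmetric set $\mathcal A\subset\mathbf R^{n_0}$,

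$$\mathbf E\sup_{x\in\mathcal A}\|X^Tx\|\lesssim\sqrt s\,\sup_{x\in\mathcal A}\|x\|+\mathbf E\sup_{x\in\mathcal A}g^Tx.\tag{19}$$

Put $w=\mathbf E\sup_\delta\|M(\delta)g\|$. Reversing the coordinates in each block shows that $w$ is unchanged if $M(\delta)$ is transposed.

On a block of order $L$, with $g$ restricted to that block,

$$\Big\|L^{-1}\sum_m\delta_mZ^mg\Big\|^2\le L^{-1}\big\|[g\ \ Zg\ \cdots\ Z^{L-1}g]\big\|^2 .$$

The matrix on the right is a submatrix of the circulant matrix of order $2L$ with first column $(g,0)$. The eigenvalues of this circulant have centered Gaussian real and imaginary parts, each of variance at most $L$. Its expected squared norm is therefore $\lesssim L\ln L$. There are fewer than $2^p$ blocks, so $w^2\lesssim p2^p\le s$.

Apply (19) first to $X$, with $Y$ fixed, and then to $Y$ in each of the two resulting terms. By (16),

$$\begin{aligned}\mathbf E\,\nu=\mathbf E\sup_\delta\|X^TM(\delta)Y\|&\lesssim\sqrt s\,\mathbf E\sup_\delta\|M(\delta)Y\|+\mathbf E\sup_\delta\|Y^TM(\delta)^Tg\|\\&\lesssim\sqrt s\,(\sqrt s+w)+\sqrt s\,w+\sum_m\mathbf E|g^TM_mg'|\ \lesssim\ s .\end{aligned}$$

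In view of (18), some realization of $X,Y$ has $\kappa\gtrsim\sqrt s\gtrsim(n\ln n)^{1/4}$. We fix it.

*Reduction to the norm problem.* Replace the zero subdiagonal entries of $A$ by a small positive number, and redefine $G_m=X^T\Theta A^mY$ accordingly. The lower bound on $\kappa$ persists by continuity. The matrix $A$ is now similar to the shift of order $n_0$. Hence $G_m=B^TE'_{n_0-m}C$ for some $B,C\in\mathbf R^{n_0\times s}$, where the $E_i'$ are the antidiagonal matrices of order $n_0$.

Define two $n\times2s$ matrices, with block rows of heights $2s$, $n_0$, and $2s$:

$$\mathcal B=\begin{bmatrix}0\\ {[B\ \ 0]}\\ B_1\end{bmatrix},\qquad\mathcal C=\begin{bmatrix}0\\ {[0\ \ C]}\\ C_1\end{bmatrix}.$$

For large $\alpha$, we can choose $B_1,C_1$ so that $\mathcal B^T\mathcal B=\mathcal C^T\mathcal C=\alpha I$. Since $i\le n$, the matrix $E_i$ pairs the last $2s$ coordinates only with the first $2s$. So $B_1$ and $C_1$ do not contribute to $\mathcal B^TE_i\mathcal C$. With $P=[\mathcal B^T\ \ \mathcal C^T]^T$, we find that $P^T\widehat E_iP$ equals $\widehat G_{n-i}$ for $i>4s$, and vanishes for $i\le4s$.

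Let $O=\mathcal B\mathcal C^T/\alpha$. Then $I-\widehat O\succeq0$, and its nullspace is the range of $P$. For $H_0=-\tau O$ and $\lambda=\tau+1/(2\alpha)$,

$$\lambda I+\widehat H_0=\frac1{2\alpha}I+\tau(I-\widehat O),\qquad P^T\Big(\frac1{2\alpha}I\Big)P=I .$$

By Lemma 4.3, $\kappa(\mathbf F_\lambda)$ tends to the loss of $(I;(\widehat G_m)_m)$ as $\tau\to\infty$. ∎

## Appendix B. Equivalence of the two relaxations.

Let $F_j=L_jR_j+R_j^TL_j^T$ be real, with each $L_j$ of full column rank. Put $L=[L_1\ \cdots\ L_k]$, and stack the $R_j$ into $R$. After rescaling, the condition of [4, Thm. 3.2] is that

$$\begin{bmatrix}F_0-LSL^T&\rho R^T+LG\\ \rho R-GL^T&S\end{bmatrix}\succ0\tag{20}$$

for some block-diagonal $S=S^T$ and $G=-G^T$. For $F_0\succ0$ and $\rho>0$, we check that this is equivalent to $\rho\bar\nu<1$. The argument expresses the known exactness of such scalings for one repeated real parameter [12].

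Assume (20), and let $Q_j=\rho R_j^T+L_jG_j$ and $X_j=L_jS_jL_j^T+Q_jS_j^{-1}Q_j^T$. Then $\sum_jX_j\prec F_0$ by Schur complements, and

$$X_j\pm\rho F_j=(L_jS_j\pm Q_j)S_j^{-1}(L_jS_j\pm Q_j)^T\succeq0 .$$

Conversely, let $X_j\succeq\pm\rho F_j$ and $\sum_jX_j\prec F_0$. Taking real parts, we may assume that the $X_j$ are real. Fix $j$ and factor $X_j\pm\rho F_j=C_\pm^TC_\pm$, with $C_\pm$ square. The two forms agree on the nullspace of $L_j^T$. After multiplying $C_-$ by an orthogonal matrix, we may therefore assume that $C_+=C_-$ there.

Write $C_\pm=B\pm AL_j^T$. Then

$$X_j=B^TB+L_jA^TAL_j^T,\qquad\rho F_j=L_jA^TB+B^TAL_j^T .$$

Thus $L_j(A^TB-\rho R_j)$ is skew-symmetric. Since $L_j$ has full column rank, $A^TB=\rho R_j-G_jL_j^T$ for a skew-symmetric $G_j$. With $S_j=A^TA$,

$$\begin{bmatrix}X_j-L_jS_jL_j^T&\rho R_j^T+L_jG_j\\ \rho R_j-G_jL_j^T&S_j\end{bmatrix}=[B\ \ A]^T[B\ \ A]\succeq0 .$$

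Adding these inequalities in their respective positions, and replacing $S$ by $S+\epsilon I$ for small $\epsilon>0$, gives (20).
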